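\documentclass[11pt,a4paper]{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\cost}{\mathsf{cost}}
\DeclareMathOperator{\opt}{\mathsf{opt}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\lev}{lev}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\K}{\mathbf{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kk}{\texorpdfstring{$k$}{k}}

\title{Streaming coresets for\\ constrained \kk-median and \kk-means clustering\\
by counting grid cells}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Schmidt and Wargalla showed that, in constant dimension, one pass over a point set
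yields a small coreset for $k$-median and $k$-means that is valid under all size
and color constraints. They derived a streaming approximation scheme from it.
Their proof imports the streaming algorithm from earlier work, where it requires
either an approximate clustering together with merge-and-reduce, or an estimate of
the optimum together with a rebuilding procedure.
We give a self-contained proof that needs none of these. Points are counted in the
cells of nested grids. When one grid has $s$ occupied cells, one point from each
moves to a coarser grid. Half of these points are far from any $k$ centers, and
they pay for the move. The algorithm is deterministic and is the same for both
objectives. For $n$ points with $\ell$ colors, $O(\ell k\eps^{-d}\log n)$ bounds
the size of the coreset and also the working memory.
\end{abstract}

\section{Introduction}

Fix an exponent $m\ge 1$ and a multiset $P$ of $n\ge 2$ points in a metric space
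$(X,\dist)$. For a tuple $C=(c_1,\dots,c_k)\in X^k$ of centers, write
\[
  \cost(P,C)=\sum_{p\in P}\dist(p,C)^m
  \qquad\text{and}\qquad
  \opt_P=\inf_{C}\cost(P,C),
\]
where $\dist(p,C)=\min_i\dist(p,c_i)$. The exponents $m=1$ and $m=2$ give
\emph{$k$-median} and \emph{$k$-means}. We are mainly interested in $X=\R^d$ with
the points arriving in an insertion-only stream.

Under a constraint, a point may be unable to use its nearest center. We follow the
model of \cite{SSS19,SW21}, in which every point has one of $\ell$ colors and a
constraint lists the permitted ways to distribute the colors over the clusters.

\begin{definition}
The \emph{profile} of an assignment $\alpha:P\to\{1,\dots,k\}$ is the matrix in
$\N^{k\times\ell}$ whose entry $(i,j)$ counts the points of color $j$ in
$\alpha^{-1}(i)$. A \emph{color constraint} for $P$ is a nonempty set $\K$ of such
profiles. We set
\[
  \cost_\K(P,C)=\min_\alpha\sum_{p\in P}\dist(p,c_{\alpha(p)})^m,
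\]
with the minimum over all assignments whose profile lies in $\K$. For $\ell=1$ we
speak of a \emph{size constraint}.
\end{definition}

\begin{example}
Capacities and lower bounds are size constraints. So are $z$ outliers, if they are
viewed as $z$ extra clusters of size one. Fairness, diversity and chromatic
constraints are color constraints. See \cite{SW21} for these and further encodings.
\end{example}

All weights in this paper are positive integers. A weighted set $S$ stands for the
multiset in which each point is repeated according to its weight, and the copies
may join different clusters. The \emph{size} of $S$ is its number of weighted
points.

\begin{definition}[\cite{SSS19,SW21}]\label{def:coresets}
Let $S$ be a colored weighted set that has the same total weight as $P$ in every
color.
\begin{enumerate}
\item $S$ is a \emph{$(k,\eps)$-color coreset} for $P$ if all $C\in X^k$ and all
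color constraints $\K$ satisfy
\[ |\cost_\K(S,C)-\cost_\K(P,C)|\le\eps\cost_\K(P,C). \]
For $\ell=1$ it is called a \emph{size coreset}.
\item $S$ is a \emph{movement-based $(k,\eps)$-coreset} for $P$ if there is a
color-preserving bijection $\pi$ from $P$ to the multiset $S$ with
\[ \sum_{p\in P}\dist(p,\pi(p))^m\le\Bigl(\frac{\eps}{2m}\Bigr)^m\opt_P. \]
\end{enumerate}
\end{definition}

The following theorem collects the results of Schmidt and Wargalla. In all bounds,
$d$ and $m$ are constants, and $\Delta$ is the ratio of the largest to the smallest
nonzero distance in $P$. Memory is measured in points and counters. Arithmetic,
rounding and logarithms take unit time.

\begin{theorem}[cf.\ Theorems 14, 15, 30 and Corollaries 21--23 in \cite{SW21}]
\label{thm:main}
Let $\eps\in(0,1]$.
\begin{enumerate}
\item[(a)] A deterministic one-pass algorithm maintains a movement-based
$(k,\eps)$-coreset for a stream $P$ of colored points in $\R^d$. The coreset size
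and the memory are $O(\ell k\eps^{-d}\log n)$, and the running time is polynomial
in $n$ and $\log\Delta$. Neither $n$ nor $\Delta$ has to be known.
\item[(b)] In any metric space, a movement-based $(k,\eps)$-coreset is a
$(k,\eps)$-color coreset, and $(k,\eps)$-color coresets are mergeable.
\item[(c)] Let $k$ be constant, and suppose that $\cost_\K(S,C)$ can be computed in
polynomial time for weighted sets $S$. Then there is a one-pass PTAS for minimizing
$\cost_\K(P,C)$ over centers in $\R^d$.
\end{enumerate}
\end{theorem}

This is slightly more than is stated in \cite{SW21}. There, the size for $k$-median
has a second factor $\log n$, no explicit memory bound is given, and the PTAS is
for $k$-means.

The difficulty lies in part (a), for which \cite{SW21} relies on two earlier
constructions. Har-Peled and Mazumdar \cite{HPM04} compute a constant-factor
approximation, snap the points to exponential grids around its centers, and turn
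this into a streaming algorithm by merge-and-reduce, with
$O(k\eps^{-d}\log^{2d+2}n)$ memory. The $k$-means algorithm BICO \cite{FGSSS13}
grows a tree of small clusters whose costs are limited by a threshold. The
threshold reflects an estimate of the optimum, and the tree is rebuilt whenever the
estimate proves too low. Thus both methods learn something about the optimum in
order to decide how far a point may move.

We observe that this is unnecessary. Take $s$ points in different cells of one
grid, where $s$ is a suitable multiple of $k\eps^{-d}$. Wherever $k$ centers are
placed, half of these points are $\Omega(1/\eps)$ cell widths away from all of
them. Moving the whole batch by a cell width is therefore affordable, although we
do not know which half pays for it. Section~\ref{sec:stream} turns this into a
two-step algorithm, with one lemma for the movement and one for the memory. No
result on clustering or streaming is used as a black box anywhere in the paper.

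\paragraph*{Closely related work}
Discarding $s$ distinct items at once is the rule of the frequent-items algorithm
of Misra and Gries \cite{MG82}. Our inequality \eqref{eq:count} is a geometric form
of the tail guarantee for that algorithm, see Berinde et al.\ \cite{BCIS09}.
Passing small counts up a hierarchy is known from hierarchical heavy hitters
\cite{CKMS03} and adaptive spatial partitions \cite{HSST06}. Frahling and Sohler
\cite{FS05} build movement-based coresets from the heavy cells of nested grids.
They define heaviness through a guess of the optimum and find heavy cells by
sampling, which also lets them handle deletions. Indyk and Price \cite{IP11} use
heavy cells of nested grids for sparse recovery under the earth mover distance.
What we add is that the Misra--Gries rule, applied from grid to grid, already
produces a movement-based coreset. We are not aware of an earlier proof along
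these lines.

We claim no new idea for part (b). Its proofs are condensed forms of the arguments
of Schmidt, Schwiegelshohn and Sohler \cite{SSS19} and of \cite{SW21}. Moving
points to cope with size constraints also appears in Bateni et al.\ \cite{BBLM14}.
For part (c), \cite{SW21} develops a weighted version of the sampling lemma of
Inaba et al.\ \cite{IKI94}. We use a grid of candidate centers instead, a variant
of the approximate centroid sets of Matou\v{s}ek \cite{M00} and of \cite{HPM04}.

Sampling gives constrained coresets whose size depends on neither $n$ nor $d$
\cite{HLLW23,PSSW26,PSS26}, and we do not compete with these bounds. Those
coresets are not movement-based. They start from an approximate clustering, need
concentration bounds that are uniform over centers and cluster sizes, and are
carried to streams by merge-and-reduce. The recent movement-based coresets for
min-sum clustering \cite{DK26} also start from an approximate solution or from an
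estimate of the optimum.

\section{Movement-based coresets in one pass}\label{sec:stream}

We begin with uncolored points in $\R^d$. Set
\[
  r=\lceil 16m\sqrt d/\eps\rceil
  \qquad\text{and}\qquad
  s=2k(4r+1)^d=O(k\eps^{-d}).
\]

\begin{definition}
The \emph{cells of level} $j\in\Z$ are the cubes $2^j(v+[0,1)^d)$ with $v\in\Z^d$.
The cells of level $-\infty$ are the single points of $\R^d$.
\end{definition}

Each level partitions $\R^d$ and refines all higher levels. Every point $p$ read so
far has a level $\lev(p)$, and it \emph{occupies} the cell of this level that
contains it. To \emph{lift} a point is to increase its level. We write $h$ for the
current maximum of $\lev(p)$.

\paragraph*{The algorithm}
The $t$-th point of the stream enters at level $-\infty$. Then the following update
is run.
\begin{enumerate}
\item Lift all points below level $h-\lceil 2\log_2t\rceil$ to that level. (Nothing
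happens if $h=-\infty$.)
\item If every level has fewer than $s$ occupied cells, stop. Otherwise choose $s$
occupied cells on the highest level that has that many, and take one occupant from
each. Lift this \emph{batch} of $s$ points to the lowest level on which two of them
lie in a common cell. Return to Step~1.
\end{enumerate}

The occupants of a cell are interchangeable, so individual points exist only in the
analysis. For each occupied cell, the algorithm stores the number of occupants and
a \emph{representative}, which is an input point in the cell. A cell of level
$-\infty$ is represented by its only point. A cell that becomes occupied by a lift
inherits the representative of the cell that the lifted point came from. The
summary $S$ consists of the representatives, weighted by the counts, and $\pi(p)$
is the representative of the cell occupied by $p$.

Step~2 is well defined. Let $\delta>0$ and $D$ be the smallest and largest
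distances between the representatives of the $s$ chosen cells. If
$\sqrt d\,2^j<\delta$, no two of them share a cell of level $j$. If $2^j\ge D$,
they lie in at most $2^d<s$ cells of level $j$. Hence the target level $j$ exists,
lies above the current level of the batch, and satisfies
\begin{equation}\label{eq:range}
  \delta/\sqrt d\le 2^j<2D .
\end{equation}

\begin{lemma}\label{lem:movement}
Let $P$ consist of the points read so far. For all $C\in(\R^d)^k$,
\[ \sum_{p\in P}\|p-\pi(p)\|^m\le\Bigl(\frac{\eps}{2m}\Bigr)^m\cost(P,C). \]
\end{lemma}

\begin{proof}
If $h=-\infty$, no point has moved, so assume that $h$ is finite. Let $N_j$ be the
number of points that Step~2 has ever lifted to level $j$.

A batch lifted to level $j$ lies in $s$ different cells of level $j-1$. The $k$
balls of radius $r2^j$ around the centers meet at most $k(4r+1)^d=s/2$ cells of
level $j-1$. So at least half of the batch lies outside these balls. As levels only
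increase, the batches lifted to level $j$ are disjoint, and therefore
\begin{equation}\label{eq:count}
  N_j\le 2\,\bigl|\{p\in P:\dist(p,C)>r2^j\}\bigr| .
\end{equation}
Summing a geometric series for each point gives
\[
  W:=\sum_{j\in\Z}N_j2^{jm}
  \le 2\sum_{p\in P}\ \sum_{j:\,2^j<\dist(p,C)/r}2^{jm}
  \le \frac{4}{r^m}\cost(P,C).
\]

Next we show that $\sum_p2^{m\lev(p)}\le 2W$. The points whose last lift was by
Step~2 contribute at most $W$. If the last lift of the $u$-th point was by Step~1,
then it took place at a time $t\ge u$, so the level of this point is at most
$h-2\log_2u$. All such points contribute at most $2^{hm}\sum_u u^{-2}\le2\cdot2^{hm}$.
This is at most $W$, because only Step~2 increases $h$ and hence $N_h\ge s\ge2$.

Finally, $p$ and $\pi(p)$ lie in a cell of diameter $\sqrt d\,2^{\lev(p)}$, so
\[
  \sum_{p\in P}\|p-\pi(p)\|^m\le 2d^{m/2}W
  \le\Bigl(\frac{8\sqrt d}{r}\Bigr)^m\cost(P,C)
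  \le\Bigl(\frac{\eps}{2m}\Bigr)^m\cost(P,C).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:memory}
Let $L=\lceil2\log_2n\rceil+1$. Fewer than $sL$ cells are occupied between updates,
and at most $3sL$ during an update. The total running time is polynomial in $n$ and
$\log\Delta$.
\end{lemma}

\begin{proof}
Representatives are input points, so by \eqref{eq:range} all target levels of
Step~2 lie in a fixed range of $O(1+\log\Delta)$ integers. Each point reaches each
level at most once, so $O(n(1+\log\Delta))$ batches are lifted in total. A step
handles at most $n$ cells, and a target level is found by trying the values allowed
by \eqref{eq:range}. This proves termination and the time bound.

After Step~1, at most $L$ levels are in use. An update thus ends with at most
$(s-1)L$ occupied cells, and the next one starts with at most $sL$. Every cell
occupied during that update contains one of these starting cells, so no single
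level ever has more than $sL$ occupied cells. Moreover, only the lowest level in
use can have more than $2s$. Indeed, Step~1 adds cells only to the level that is
lowest afterwards, and Step~2 adds at most $s$ cells to a level that had fewer than
$s$. At most $L+1$ levels are in use at any moment, so the total is at most
$sL+2sL$.
\end{proof}

\section{Coresets for size and color constraints}\label{sec:constraints}

Lemma~\ref{lem:movement} holds for all centers, so its bounds can be added over the
colors.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Run a separate copy of the algorithm on each color class $P_1,\dots,P_\ell$. Give
each summary the color of its class, and let $S$ be their union. By
Lemma~\ref{lem:movement}, the total movement is at most
\[
  \Bigl(\frac{\eps}{2m}\Bigr)^m\sum_{j=1}^{\ell}\cost(P_j,C)
  =\Bigl(\frac{\eps}{2m}\Bigr)^m\cost(P,C)
\]
for every $C$. Take the infimum over $C$. Lemma~\ref{lem:memory} gives the size,
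the memory and the running time.
\end{proof}

Since $S$ consists of input points, this also covers the variant $X=P\subset\R^d$,
in which centers must be input points. The next two lemmas form part (b) of
Theorem~\ref{thm:main}. With $\ell=1$ they are the statements about size coresets.

\begin{lemma}\label{lem:transfer}
For $\eps\in(0,1]$, every movement-based $(k,\eps)$-coreset $S$ for $P$ is a
$(k,\eps)$-color coreset for $P$.
\end{lemma}

\begin{proof}
Fix $C$ and $\K$. The bijection $\pi$ identifies the assignments of $P$ with those
of $S$ and preserves their profiles. For an assignment $\alpha$, consider the
vectors $x=(\dist(p,c_{\alpha(p)}))_{p\in P}$ and
$y=(\dist(\pi(p),c_{\alpha(p)}))_{p\in P}$. We have $|x_p-y_p|\le\dist(p,\pi(p))$,
so
\[
  \bigl|\|x\|_m-\|y\|_m\bigr|\le\|x-y\|_m
  \le\frac{\eps}{2m}\opt_P^{1/m}
  \le\frac{\eps}{2m}\cost_\K(P,C)^{1/m}.
\]
The right-hand side does not depend on $\alpha$. It therefore also bounds the
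difference between the minima of $\|x\|_m$ and of $\|y\|_m$ over the assignments
allowed by $\K$. These minima are $\cost_\K(P,C)^{1/m}$ and $\cost_\K(S,C)^{1/m}$.
Now take $m$-th powers, and use $(1-\frac{\eps}{2m})^m\ge1-\eps$ and
$(1+\frac{\eps}{2m})^m\le e^{\eps/2}\le1+\eps$.
\end{proof}

Our algorithm does not need mergeability, but the property is useful for
distributed data. It is proved in Appendix~\ref{app:merge}. The union $\uplus$ adds
multiplicities.

\begin{lemma}\label{lem:merge}
If $S_1$ and $S_2$ are $(k,\eps)$-color coresets for $P_1$ and $P_2$, then
$S_1\uplus S_2$ is a $(k,\eps)$-color coreset for $P_1\uplus P_2$.
\end{lemma}

\section{Algorithms for constrained \kk-median and \kk-means}\label{sec:ptas}

It remains to find good centers for the coreset. The next lemma, proved in
Appendix~\ref{app:candidates}, replaces any center by a candidate that is almost as
close to \emph{every} point. Weights, colors and constraints then need no separate
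treatment.

\begin{lemma}\label{lem:candidates}
Given a finite nonempty set $Q\subset\R^d$ and $\eta\in(0,1]$, one can list in time
$O(|Q|^2\eta^{-2d})$ a set $Z\subset\R^d$ with the following property. For every
$c\in\R^d$, some $z\in Z$ satisfies $\|q-z\|\le(1+\eta)\|q-c\|$ for all $q\in Q$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Let $\eta=\eps/(8m)$. By parts (a) and (b), one pass gives a $(k,\eta)$-color
coreset $S$. Apply Lemma~\ref{lem:candidates} to the points of $S$, and return a
tuple $C'\in Z^k$ that minimizes $\cost_\K(S,C')$.

Let $C$ be any tuple of $k$ centers. Take an optimal assignment of $S$ to $C$ under
$\K$ and replace each center by its candidate. The profile is unchanged, and the
cost grows by a factor of at most $(1+\eta)^m$. Hence
\[
  \cost_\K(P,C')\le\frac{\cost_\K(S,C')}{1-\eta}
  \le\frac{(1+\eta)^m}{1-\eta}\cost_\K(S,C)
  \le\frac{(1+\eta)^{m+1}}{1-\eta}\cost_\K(P,C).
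\]
The last factor is at most $e^{(m+3)\eta}\le e^{\eps/2}\le1+\eps$. The number of
cost evaluations is $|Z|^k=\bigl(O(\ell k\eps^{-2d}\log n)\bigr)^{2k}$.
\end{proof}

For constant $k$ this number is also polynomial in $1/\eps$, whereas the
enumeration in \cite{SW21} has exponent $O(k/\eps)$.

\appendix

\section{Merging color coresets}\label{app:merge}

\begin{proof}[Proof of Lemma~\ref{lem:merge}]
An assignment of $P_1\uplus P_2$ is a pair of assignments of $P_1$ and $P_2$, and
both costs and profiles add. Thus
\[
  \cost_\K(P_1\uplus P_2,C)
  =\min_{K_1+K_2\in\K}\bigl(\cost_{\{K_1\}}(P_1,C)+\cost_{\{K_2\}}(P_2,C)\bigr),
\]
where $K_i$ ranges over the profiles of assignments of $P_i$. The sets $S_i$ and
$P_i$ have equal weight in every color, so they admit the same profiles. The
formula therefore holds for $S_1\uplus S_2$ with the same pairs $(K_1,K_2)$.
Replacing $P_i$ by $S_i$ changes each summand by a factor in $[1-\eps,1+\eps]$, and
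so the minimum changes by such a factor as well.
\end{proof}

\section{Candidate centers}\label{app:candidates}

\begin{proof}[Proof of Lemma~\ref{lem:candidates}]
Start with $Z=Q$. For every ordered pair $a\ne b$ in $Q$, let $D=\|a-b\|$, take a
grid of spacing $\eta^2D/(2\sqrt d)$, and add its $O(\eta^{-2d})$ points within
distance $2D$ of $a$. Every point within distance $D$ of $a$ is then within
distance $\eta^2D/2$ of $Z$.

Given $c$, let $a\in Q$ be nearest to $c$ and put $\rho=\|a-c\|$. If $z=a$ does not
have the required property, then some $b\in Q$ satisfies
\[ D=\|a-b\|>(1+\eta)\|b-c\|. \]
Together with $D\le\rho+\|b-c\|$, this gives $\|b-c\|<\rho/\eta$. Since
$\rho\le\|b-c\|$, we obtain $\rho<D\le2\|b-c\|<2\rho/\eta$. The grid of the pair
$(a,b)$ therefore contains a point $z\in Z$ with $\|z-c\|\le\eta^2D/2<\eta\rho$.
For all $q\in Q$, it follows that
$\|q-z\|\le\|q-c\|+\eta\rho\le(1+\eta)\|q-c\|$.
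\end{proof}

\end{document}
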